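\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\bs}{{\bf s}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\be}{{\bf e}}
\newcommand{\cV}{{\cal V}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\head}[1]{\bigskip\begin{center}{\bf #1}\end{center}}
\newcommand{\sub}[1]{\medskip\noindent{\it #1}\par\smallskip}
\newcommand{\rf}{\par\noindent\hangindent 12pt }

\begin{document}

\begin{center}
{\LARGE A Square-Root Threshold for P-Values of}

\smallskip
{\LARGE Unordered Motif Modules in Markov Sequences}

\bigskip
Claude. Autonomous unpublished manuscript

\bigskip
{\bf ABSTRACT}
\end{center}

\noindent{\bf An unordered module occurs in a sequence when prescribed numbers of words from several motifs are found at disjoint sites, in any order. We study its p-value under a fixed stationary Markov chain with positive transition probabilities, allowing the number of motifs to grow. Let $n$ be the sequence length, $m$ the largest word length, and $M$ the number of required sites plus the expected number of non-overlapping chance matches. Fix $0<\delta<1$. If $n\geq(Mm)^{2+\delta}$, then the p-value equals, with relative error tending to zero as $n$ grows, the probability that independent gamma variables fall in a polytope defined by expected word counts. This holds however rare or similar the motifs are. In the same range, given a word bank for each motif, an importance sampling algorithm attains relative error $\epsilon$ at a cost polynomial in $n$ and $1/\epsilon$. The exponent 2 is sharp. Under the condition $n\geq(Mm)^{2-\delta}$, approximation within a factor of two is NP-hard, even for independent uniform bases and explicitly listed words of logarithmic length.}

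\head{1. INTRODUCTION}

\noindent Genes are regulated by combinations of transcription factors, and so the significance of a group of binding sites is often of more interest than that of a single motif, see Bailey and Noble (2003). Chan, Zhang and Chen (2008) estimated small p-values by inserting words from a word bank into simulated sequences. They proved asymptotic optimality for a fixed number of occurrences of one pattern, which may be an ordered pair of motifs, and they suggested a permutation step when the order of the pair is arbitrary. They also pointed out that inserting several words at random can make the likelihood ratio hard to compute.

This difficulty is the main obstacle for modules with many motifs in arbitrary order. Related factors have similar motifs, so one site may match many of them, although it can be used only once. The likelihood ratio then counts assignments of sites to motifs, and with $c$ sites it can vary by a factor of $c!$ between sequences.

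The methods known to us do not overcome this. Boeva et al. (2007) computed exact p-values for several motifs, with overlaps allowed, by a recursion that tracks all the counts. Its cost is exponential in the number of motifs. The approximation scheme of Arenas et al. (2021) for nondeterministic automata can be applied to disjoint sites, but the natural automaton again has states for every vector of counts. Compound Poisson approximations for several words, as in Reinert and Schbath (1998), bound the absolute error, and this bound can be far larger than the p-value.

We show in this paper that the exponential cost can be avoided when the number of required sites and the expected number of chance matches are somewhat below $\sqrt n/m$. We also show that the exponent $1/2$ cannot be increased unless ${\rm NP}={\rm RP}$. Below the threshold there is moreover an explicit formula with small relative error. The results are stated in Section 2, the algorithm is described in Section 3, and examples are given in Section 4. The proofs are in the appendices.

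We use four ideas from elsewhere. These are the volume formula of Postnikov (2009) for sums of simplices, the declumping of occurrences (Arratia, Goldstein and Gordon, 1989), the sampling of unions (Karp, Luby and Madras, 1989), and rapid mixing on the bases of a matroid (Anari et al., 2021). The main new steps are a reduction of overlapping word occurrences to independent pieces that preserves relative error, and the hardness construction.

\head{2. UNORDERED MODULES}

\sub{2.1 Word counting}

Let $\bs=s_1\cdots s_n$ be generated by a stationary Markov chain on a finite alphabet, with positive transition probabilities and stationary distribution $\pi$. The chain is fixed. Outside Appendix D, constants depend only on the chain unless stated otherwise. We write $P(\bv)$ for the probability that the chain begins with the string $\bv$.

A module consists of motifs $\cV_1,\ldots,\cV_J$ and positive integers $c_1,\ldots,c_J$ with sum $c$. Each motif is a nonempty set of words with lengths between 1 and $m$. The module {\it occurs} if there are $c$ pairwise disjoint intervals in $[1,n]$, called sites, of which $c_j$ are assigned to $\cV_j$ and spell words of $\cV_j$. Let $p$ be the probability of this event.

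For $S\subset\{1,\ldots,J\}$, let $\cV_S=\bigcup_{j\in S}\cV_j$ and let $N_S$ be the largest number of non-overlapping words of $\cV_S$ in $\bs$. We omit the subscript when $S=\{1,\ldots,J\}$.

The contents of disjoint intervals $I_1<\cdots<I_k$ have the density
\[
R=\prod_{i<k}\frac{P\{s_{g_i+2}=y_i\,|\,s_1=x_i\}}{\pi(y_i)} \tag{2.1}
\]
with respect to independent stationary contents. Here $x_i$ is the last letter of $I_i$, $y_i$ is the first letter of $I_{i+1}$, and $g_i$ is the number of positions between them. By geometric ergodicity, we can fix $b\geq1$ so that every factor in (2.1) is at most $b$, and is within $1/n$ of 1 when $n\geq2$ and $g_i\geq b\log n$. Define
\[
M=c+EN,\qquad h=\max\{m,\lceil b\log n\rceil\},\qquad \kappa=M^2h^2/n. \tag{2.2}
\]
If the module requires at least as many sites as are expected by chance, then $M\leq2c$.

\sub{2.2 A formula for the p-value}

Let $\Gamma_1,\ldots,\Gamma_J$ be independent gamma variables with shapes $c_1,\ldots,c_J$ and scale 1, and let
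\[
p^*=P\Big\{\sum_{j\in S}\Gamma_j\leq EN_S\ \mbox{ for all }S\subset\{1,\ldots,J\}\Big\}. \tag{2.3}
\]

{\bf Theorem 1}. {\it There are constants $C$ and $0<\kappa_0<1$, depending only on the Markov chain, such that $|p/p^*-1|\leq C\kappa$ for every module with $\kappa\leq\kappa_0$.}

\medskip
There is no lower bound on $p$, and no condition on how words overlap themselves or each other. To this accuracy, the expected counts $EN_S$ account for all clumping and all similarity between motifs.

\sub{2.3 The computational threshold}

A {\it word bank} for $\cV_j$ supplies the number $\mu_j=\sum_{\bv\in\cV_j}P(\bv)$, independent words with probability mass function $P(\bv)/\mu_j$ on $\cV_j$, and a test for membership in $\cV_j$. Cost is measured by the number of calls to the banks, random draws and arithmetic operations. Banks are immediate for listed words. For palindromes, see Appendix A of Chan et al. (2008). For a position specific weight matrix (PSWM) with polynomially bounded integer entries, a recursion over position, current letter and partial score gives a bank in polynomial time.

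\medskip
{\bf Theorem 2}. {\it Let $\kappa\leq\kappa_0$ and $0<\epsilon<1$, and let word banks be given. An estimate $\widehat p$ with $P\{|\widehat p-p|\leq\epsilon p\}\geq3/4$ can be computed at expected cost
\[
n^{O(1+\log\epsilon/\log\kappa)}. \tag{2.4}
\]
Consequently, for each fixed $\delta>0$, the cost is polynomial in $n$ and $1/\epsilon$ over all modules with word banks that satisfy $n\geq(Mm)^{2+\delta}$.}

\medskip
The degree of the polynomial does not depend on $J$ or $c$.

\medskip
{\bf Theorem 3}. {\it Fix $0<\delta<1$, let the four DNA bases be independent and equally likely, and let $n$ be given in unary. It is NP-hard to approximate $p$ within a factor of two for modules with $n\geq(Mm)^{2-\delta}$. This holds even when the motifs are explicit lists, $m=O(\log n)$ and $EN\leq1$.}

\head{3. IMPORTANCE SAMPLING OF MODULES}

\sub{3.1 Pieces and plans}

From now on, a word means a word of $\cV$. The {\it type} of a string is the set of $j$ for which it contains a word of $\cV_j$. A list of types $T_1,\ldots,T_K$ is {\it sufficient} if we can assign $c_j$ indices $i$ with $j\in T_i$ to each $j$, using no index twice. This can be checked by bipartite matching.

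Let $\tau$ be the least $t$ for which $s_1\cdots s_t$ contains a word, with the chain continued past $n$ if necessary. We call $s_1\cdots s_{\tau+h}$ a {\it piece}. Usually we cut a sequence into pieces separated by $h$ unused letters, so that the pieces are nearly independent. When a required site begins too soon for this, we start the next piece early. A plan records these choices.

A {\it plan} is a list of integer pairs $(r_i,t_i)$, $1\leq i\leq K$, with $0\leq r_i\leq2h$, $t_i\geq1$ and $r_1=2h$, such that $t_i\leq h$ whenever $r_i<2h$. Put $z_0=-2h$, $r_{K+1}=2h$ and
\[
a_i=z_{i-1}+r_i+1,\qquad z_i=a_i+t_i-1,\qquad I_i=[a_i,\min\{z_i+h,a_{i+1}-1,n\}].
\]
We also require $z_K\leq n$, so that $K\leq\sum_{i\leq K}t_i\leq n$. An index with $r_i<2h$ is {\it early}, and $d$ denotes the number of early indices. The plan {\it certifies} $\bs$ if
\begin{enumerate}
\item[(i)] for each $i$, the earliest end of a word lying in $I_i$ is $z_i$,
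\item[(ii)] no word lies in $[a_{K+1},n]$, and
\item[(iii)] the types of $I_1,\ldots,I_K$ form a sufficient list.
\end{enumerate}

{\bf Lemma 1}. {\it The module occurs if and only if some plan certifies $\bs$.}

\medskip
{\it Proof}. The intervals $I_i$ are disjoint, so (iii) implies occurrence. Conversely, fix $c$ sites and let $a_1=1$. Suppose that $a_i$ has been chosen and that all unallocated sites start at or after it. If $[a_i,n]$ contains no word, stop. Otherwise let $z_i$ be the earliest end of a word in $[a_i,n]$. An unallocated site starting at or before $z_i$ must contain $z_i$. There is thus at most one, and we allocate it to index $i$. Let $a_{i+1}$ be the smaller of $z_i+2h+1$ and the first start of a remaining site. The allocated site lies in $I_i$ because $m\leq h$. If $a_{i+1}\leq z_i+2h$, then a site starts at $a_{i+1}$, so the construction continues with $t_{i+1}\leq h$. $\Box$

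\sub{3.2 The algorithms}

A {\it slot} is a pair $(r,\bu)$, where $\bu$ is a possible piece with $\tau\leq n$, $0\leq r\leq2h$, and $\tau\leq h$ if $r<2h$. Its type is that of $\bu$. Given $\theta\geq0$, its weight is
\[
W(r,\bu)=\begin{cases}P(\bu)e^{-\theta(\tau-h)^+}&\mbox{if }r=2h,\\ bP(\bu)&\mbox{if }r<2h.\end{cases} \tag{3.1}
\]
The first algorithm adds a rejection step to the single word insertion of Chan et al. (2008).

\medskip
{\bf ALGORITHM I} (one slot whose type meets $S$).
\begin{enumerate}
\item Choose $j\in S$ with probability proportional to $\mu_j$, a word $\bv$ from its bank, and a uniform starting position in $[1,n+h]$. Restart if $\bv$ does not fit in this interval.
\item Generate the other letters of $s_1\cdots s_{n+h}$ from their conditional distribution. Let $A$ be the number of triples ($j\in S$, word of $\cV_j$, position) that occur in it.
\item Restart unless $\tau\leq n$ and the type of $\bu=s_1\cdots s_{\tau+h}$ meets $S$.
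\item Choose $r$ uniformly from $\{0,\ldots,2h\}$. If $(r,\bu)$ is a slot, return it with probability $W(r,\bu)/\{bAP(\bu)\}$. If nothing is returned, restart.
\end{enumerate}

{\bf ALGORITHM II} (a sufficient list of $K\geq c$ slots).
\begin{enumerate}
\item Use Algorithm I to obtain $c_j$ slots with $S=\{j\}$ for each $j$, and any $K-c$ further slots.
\item Delete a uniformly chosen slot. Let $S$ be the set of $j$ for which adding the type $\{j\}$ makes the list sufficient. Add a slot from Algorithm I with this $S$.
\item Repeat step 2 as often as specified in Appendix C, and then shuffle the list.
\end{enumerate}

{\bf ALGORITHM III} (one weighted sequence, given $K$, $\theta$ and $d_0$).
\begin{enumerate}
\item Obtain slots $(r_i,\bu_i)$ from Algorithm II and let $t_i$ be the value of $\tau$ for $\bu_i$. Return $\xi=0$ unless the pairs $(r_i,t_i)$ form a plan with $d\leq d_0$.
\item Fill each $I_i$ with the initial letters of $\bu_i$. Generate the rest of $\bs$ from its conditional distribution.
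\item Return $\xi=0$ unless the plan is the lexicographically first among those that certify $\bs$ and have $d\leq d_0$. Otherwise, with $R$ as in (2.1), return
\[
\xi=b^{-d}R\exp\Big\{\theta\sum_{i=1}^K(t_i-h)^+-\theta n\Big\}. \tag{3.2}
\]
\end{enumerate}

Let $Y_K$ be the sum of $\prod_iW(r_i,\bu_i)$ over all sufficient lists of $K$ slots, using a value $\theta=\theta_K$. Our estimate is
\[
\widehat p=\sum_{K=c}^n\widehat Y_Ke^{\theta_Kn}\,\overline\xi_K, \tag{3.3}
\]
where $\overline\xi_K$ is an average over independent runs of Algorithm III. Appendix C gives $\theta_K$, $d_0$ and the estimates $\widehat Y_K$. Assignments of sites to motifs are never counted.

\head{4. EXAMPLES}

\sub{4.1 Example 1}

Let $J=2$ and $c_1=c_2=1$, and write $\Lambda_1$, $\Lambda_2$ and $\Lambda_{12}$ for the three expected counts. Integration in (2.3) gives
\[
p^*=1-e^{-\Lambda_1}-e^{-\Lambda_2}+e^{-\Lambda_{12}}(1-\Lambda_1-\Lambda_2+\Lambda_{12}).
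\]
This factorizes when $\Lambda_{12}=\Lambda_1+\Lambda_2$. When the motifs coincide, it is the Poisson probability of at least two events.

\sub{4.2 Example 2}

If all $c_j=1$, then $p^*$ is within a factor $e^{EN}$ of the volume of the polytope in (2.3). Let $\cV_1\subset\cdots\subset\cV_J$ arise from one PSWM at decreasing thresholds, and suppose that $EN_{\{j\}}=j\beta$ with $J\beta$ small. The volume is $(J+1)^{J-1}\beta^J/J!$, see Stanley and Pitman (2002). Multiplying the separate p-values gives about $J!\beta^J$ instead. For $J=10$ this is about 5600 times larger.

\sub{4.3 Example 3}

Take independent uniform bases and the single word ${\tt acc}\cdots{\tt c}$ of length $m=\lceil\log_2n\rceil$, which cannot overlap itself. Let $cm\leq n$. Since $n4^{-m}\to0$,
\[
p\sim\binom{n-c(m-1)}{c}4^{-mc},\qquad p^*\sim\frac{(n-m+1)^c}{c!}4^{-mc}.
\]
Hence $p/p^*\leq(1+o(1))e^{-c(c-1)(m-1)/n}$. For words of logarithmic length, the range of $c$ in Theorem 1 is therefore optimal up to a logarithmic factor.

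\head{5. DISCUSSION}

\noindent The threshold is that of the birthday problem. When $M^2h^2$ is small compared to $n$, sites rarely lie next to each other. Each piece then serves one motif, and the sufficient lists have the structure of a matroid. Above the threshold, many pairs of sites are adjacent. Such a pair may be split into two words in several ways, and Appendix D uses these choices to encode a hard packing problem.

Theorem 3 concerns the worst case and does not exclude fast algorithms for particular motifs. We have not treated spacing constraints or shared sites, and we do not know whether $M$ can be replaced by $c$ when chance matches are abundant. The constants and polynomial exponents have not been optimized, and the algorithm has not been tested numerically.

\head{APPENDIX A: SUFFICIENT LISTS}

For a finite measure $\nu$ on nonempty types, let $\nu[S]=\nu\{T:T\cap S\neq\emptyset\}$. Let $H(\nu_1,\ldots,\nu_K)$ be the measure of the sufficient lists under $\nu_1\times\cdots\times\nu_K$. It is linear in each argument.

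\medskip
{\bf Lemma 2}. {\it If $\nu_i[S]\leq\nu_i'[S]$ for all $i$ and $S$, then $H(\nu_1,\ldots,\nu_K)\leq H(\nu'_1,\ldots,\nu'_K)$.}

\medskip
{\it Proof}. Fix all types except $T_i$, and let $S$ be the set of $j$ for which $T_i=\{j\}$ makes the list sufficient. Each index is used at most once, so the list is sufficient exactly when $T_i$ meets $S$. We may therefore replace the measures one at a time. $\Box$

\medskip
{\bf Lemma 3}. {\it Let $\nu$ have total mass $\lambda$, let $H_K=H(\nu,\ldots,\nu)$ with $K$ arguments, and let $w_K=e^{-n\lambda}n^KH_K/K!$. Then
\[
G:=\sum_{K\geq c}w_K=P\Big\{\sum_{j\in S}\Gamma_j\leq n\nu[S]\mbox{ for all }S\Big\}, \tag{A.1}
\]
and $w_{K+1}\leq n\lambda w_K/(K+1-c)$ for $K\geq c$.}

\medskip
{\it Proof}. A sufficient list of length $K+1$ has at least $K+1-c$ entries whose deletion leaves it sufficient. By symmetry, $(K+1-c)H_{K+1}\leq(K+1)\lambda H_K$. This proves the inequality.

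For (A.1), rescale $\nu$ so that $n=1$. Replacing motif $j$ by $c_j$ copies and $\Gamma_j$ by a sum of $c_j$ exponential variables, we may assume that all $c_j=1$. Let
\[
\cP=\Big\{x\in[0,\infty)^c:\sum_{j\in S}x_j\leq\nu[S]\mbox{ for all }S\Big\}.
\]
We first recall why $H_c=c!\,{\rm vol}(\cP)$, which is Postnikov's (2009) formula. Let $\Delta_T$ be the convex hull of 0 and the unit vectors $\be_j$, $j\in T$. By the max-flow min-cut theorem, $\cP$ is the Minkowski sum $\sum_T\nu(T)\Delta_T$. Expand its volume into mixed volumes of $\Delta_{T_1},\ldots,\Delta_{T_c}$. If the list is sufficient, these bodies contain the $c$ unit coordinate segments in some order and lie in the standard simplex. By monotonicity their mixed volume is $1/c!$. Otherwise, by Hall's theorem, some $k$ of them lie in a space of dimension less than $k$, and the mixed volume is zero. This gives the formula.

For $K>c$, add $K-c$ dummy motifs that belong to every type. This does not change which lists of length $K$ are sufficient. Writing $|x|$ for the sum of the coordinates, the polytope becomes $\{(x,y):x\in\cP,\ y\geq0,\ |x|+|y|\leq\lambda\}$. Thus
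\[
\frac{H_K}{K!}=\int_\cP\frac{(\lambda-|x|)^{K-c}}{(K-c)!}\,dx.
\]
Summing over $K$ gives $G=\int_\cP e^{-|x|}dx$, which is (A.1). $\Box$

\head{APPENDIX B: PROOF OF THEOREM 1}

\sub{B.1 The distribution of a piece}

Let $\eta=Mh^2/n=\kappa/M$. We take $\kappa_0$ sufficiently small throughout, and extend the chain to all integer times. Let $\psi_S$ be the probability that a word of $\cV_S$ ends in $[1,h]$. Dividing $\bs$ into blocks of length $2h$ gives $EN\geq\lfloor n/2h\rfloor\psi$. Hence $h\psi\leq4\eta$.

Call $t$ a {\it head} if a word ends at $t$ and none ends in $[t-2h,t-1]$. Its type is the set of $j$ for which a word of $\cV_j$ ends in $[t,t+h]$. Let $\nu(T)$ be the probability that 0 is a head of type $T$. We use the notation of Lemma 3 for this $\nu$. Heads are more than $2h$ apart, so $h\lambda\leq\psi$ and $\Lambda:=n\lambda\leq4M$.

Let $\nu_t(T)$ be the probability that $\tau=t$ and the piece has type $T$. Let $Z_t=P\{\tau>t\}$, which is 1 for $t\leq0$.

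\medskip
{\bf Lemma 4}. {\it Uniformly in $S$ and $t$,}
\begin{align*}
EN_S&=n\nu[S]\{1+O(\eta)\}, \tag{B.1}\\
\textstyle\sum_{t\leq5h}\nu_t[S]&\leq24h\nu[S], \tag{B.2}\\
Z_t&=\exp\{-\lambda t+O(\eta+\eta\lambda t)\}\quad\mbox{for }t\geq0, \tag{B.3}\\
\nu_t[S]&=\nu[S]\exp\{-\lambda t+O(\eta+\eta\lambda t)\}\quad\mbox{for }t>5h. \tag{B.4}
\end{align*}

{\it Proof}. Call an occurrence ending at $t$ isolated if every occurrence ending in $[t-3h,t+3h]$ overlaps it. Suppose that a word of $\cV_S$ ends at $t$ and is isolated. The earliest end of a word in $[t-3h,t]$ then lies inside this occurrence, and it is a head whose type meets $S$. Disjoint isolated occurrences give different heads.

If some word of $\cV_S$ ending at $t$ is not isolated, then neither is the shortest one. The event that the shortest has length $\ell$ depends only on the letters in $(t-\ell,t]$, and the other occurrence lies wholly to the left or right of this interval. By (2.1), summed over $\ell$, a non-isolated word of $\cV_S$ ends at $t$ with probability at most $6b\psi\psi_S$. Therefore $\psi_S\leq2h\nu[S]+6bh\psi\psi_S$, and so
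\[
\psi_S\leq4h\nu[S]. \tag{B.5}
\]
In the same way, $EN_S\leq n\nu[S]+6bn\psi\psi_S\leq n\nu[S]\{1+O(\eta)\}$. Conversely, the heads in $[h,n-h]$ whose types meet $S$ give disjoint words of $\cV_S$ in $\bs$, so $EN_S\geq(n-2h)\nu[S]$. This proves (B.1). A piece with $\tau\leq5h$ lies in $[1,6h]$, so (B.2) follows from (B.5).

By (2.1), $Z_t-Z_{t+h}\leq b\psi Z_{t-h}$. Since $b\psi\leq1/4$, induction on $t$ gives $Z_{t+h}\geq(1-2b\psi)Z_t$. Thus $Z_{t-5h}=Z_t\{1+O(\eta)\}$ for all $t$.

Now let $t>5h$. Consider the event that $\tau>t-4h$ and $t$ is a head whose type meets $S$. Its two parts depend on intervals separated by at least $h$ letters, so its probability is $\{1+O(1/n)\}Z_{t-4h}\nu[S]$. It contains the event that defines $\nu_t[S]$. On the difference of the two events, $\tau>t-5h$, a word ends in $(t-4h,t-2h)$, and a word of $\cV_S$ ends in $[t,t+h]$. These three conditions involve disjoint intervals, so the difference has probability at most
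\[
4b^2Z_{t-5h}\psi\psi_S=O(\eta)Z_{t-5h}\nu[S].
\]
Hence $\nu_t[S]=\{1+O(\eta)\}Z_{t-1}\nu[S]$. Taking $S=\{1,\ldots,J\}$ gives $Z_t/Z_{t-1}=1-\lambda\{1+O(\eta)\}$. Since $Z_{5h}=1-O(\eta)$ and $h\lambda=O(\eta)$, we obtain (B.3) and then (B.4). $\Box$

\sub{B.2 Summation over plans}

{\bf Lemma 5}. {\it We have $p\geq\{1-O(\kappa)\}G$. For $1\leq x\leq\kappa^{-1/2}$,}
\[
\sum_{\rm plans}x^dP\{\mbox{the plan certifies }\bs\}\leq\{1+O(x\kappa)\}G. \tag{B.6}
\]

{\it Proof}. Put $t_{K+1}=(n-z_K-2h)^+$, so that $n-2hK\leq\sum_{i\leq K+1}t_i\leq n$. Apply (2.1) to $I_1,\ldots,I_K$ and $[a_{K+1},n]$. Extending the independent contents of each $I_i$ to a full piece can only enlarge its type. Hence
\[
P\{\mbox{the plan certifies }\bs\}\leq b^d(1+1/n)^KZ_{t_{K+1}}H(\nu_{t_1},\ldots,\nu_{t_K}). \tag{B.7}
\]
Call an index $i\leq K$ long if $t_i>5h$. Such an index is not early. Fix $K$, the set of $k$ long indices, and their values $t_i$, with sum $t^*\leq n$. Then $t_{K+1}\geq n-t^*-7hK$. By Lemmas 2 and 4, we may replace every long $\nu_{t_i}$ in (B.7) by $\nu$, provided that we replace $(1+1/n)^KZ_{t_{K+1}}$ by
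\[
\exp\{-\Lambda+O(\eta(K+M))\}. \tag{B.8}
\]
At each other index, summing over $(r_i,t_i)$ gives at most the measure
\[
\nu'=\sum_{t\leq5h}\nu_t+2hbx\sum_{t\leq h}\nu_t,
\]
and $\nu'[S]=O(xh^2)\nu[S]$ by (B.2). The long values can be chosen in at most $n^k/k!\leq(n^K/K!)(K/n)^{K-k}$ ways. By Lemma 2 and the binomial theorem, the left side of (B.6) is at most $\sum_Kw_K\phi_K$, where
\[
\phi_K=e^{\alpha M(K+M)}(1+\alpha K)^K,\qquad\alpha=C_1xh^2/n,
\]
and $C_1$ is a large constant. Note that $\alpha M^2=C_1x\kappa$ is small.

For $K\leq K_0:=\lceil100M\rceil$ we have $\phi_K=1+O(x\kappa)$. For $K\geq K_0$, Lemma 3 gives $w_{K+1}\leq8Mw_K/(K+1)$, while $\phi_{K+1}\leq3\{1+\alpha(K+1)\}\phi_K$. Thus $w_K\phi_K$ is at least halved at each step beyond $K_0$, and
\[
w_K\leq w_K\phi_K\leq2^{K_0-K+1}G\quad\mbox{for }K\geq K_0.
\]
Since $\phi_K-1\leq\phi_K\log\phi_K\leq\alpha(K+M)^2\phi_K$, it follows that
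\[
\sum_Kw_K\phi_K=\{1+O(x\kappa)\}G,\qquad\sum_Kw_K(K+M)^2=O(M^2)G. \tag{B.9}
\]
This proves (B.6).

For the lower bound, use only plans with $d=0$, all indices long, and $z_K+h\leq n$. At most one of them certifies any sequence. No piece is shortened, so (B.7) holds in reverse with $1-1/n$ in place of $1+1/n$. By Lemmas 2 and 4, each such plan contributes at least $H_K$ times a quantity of the form (B.8). There are at least $\{(n-8hK)^+\}^K/K!$ of them, since the positive integers $t_i-5h$ need only have sum at most $n-7hK$. Therefore
\[
p\geq\sum_Kw_K\{1-O(\eta(K+M))-8hK^2/n\},
\]
and (B.9) completes the proof. $\Box$

\medskip
Lemmas 1 and 5 give $p=\{1+O(\kappa)\}G$. By (B.1), each of the polytopes in (2.3) and (A.1) lies in the dilation of the other by $1+O(\eta)$. A change of variables in the gamma density shows that dilation by $y\geq1$ multiplies a probability by at most $y^c$. Since $c\eta\leq\kappa$, we have $G=\{1+O(\kappa)\}p^*$. This proves Theorem 1.

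\head{APPENDIX C: PROOF OF THEOREM 2}

\sub{C.1 Sampling one slot}

Let $W[S]$ be the total weight of the slots whose types meet $S$, and let $\mu_S=\sum_{j\in S}\mu_j$. One pass through steps 1 and 2 of Algorithm I produces a given string $\bs$ with probability $AP(\bs)/\{(n+h)\mu_S\}$. Summing over the strings that begin with $\bu$, one pass returns a given slot whose type meets $S$ with probability
\[
\frac{W(r,\bu)}{b(2h+1)(n+h)\mu_S}. \tag{C.1}
\]
The output distribution is thus proportional to $W$ on these slots. Now $W[S]$ is at least the probability that a word of $\cV_S$ starts at position 1, which is at least $\mu_S/(Jm)$. As $J,h\leq n$, each pass succeeds with probability at least $n^{-O(1)}$. By (C.1), the frequency of success also estimates $W[S]$ to any relative accuracy, at a cost polynomial in $n$ and the inverse accuracy.

\sub{C.2 Sampling lists and estimating $Y_K$}

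We use the following result, see Theorems 1 and 15 in the arXiv version of Anari et al. (2021). Give positive weights to the elements of a matroid of rank $K$, and give each basis a probability proportional to the product of its weights. Consider the walk that deletes a uniformly chosen element and then completes the basis with an element chosen in proportion to its weight. From any start, it is within total variation distance $\zeta$ of this distribution after $O(K\log(K/\zeta))$ steps, whatever the size of the ground set.

Take $L$ copies of every slot as the ground set. The sufficient subsets of size $K$ are the bases of a transversal matroid, in which slots are matched to $c_j$ copies of each $j$ and to $K-c$ dummies that accept every slot. As $L\to\infty$, the walk, viewed on multisets of slots, converges to step 2 of Algorithm II. The mixing bound does not depend on $L$. Hence $O(K\log(K/\zeta))$ repetitions give a list within distance $\zeta$ of the distribution $\prod_iW(r_i,\bu_i)/Y_K$ on sufficient lists. We take $\zeta$ so small that the total error over all calls is below $0.01$, and treat the samples as exact.

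We estimate $Y_K$ by a product of ratios, as in Jerrum, Valiant and Vazirani (1986). Let $Y'$ be the corresponding sum with $K$ and one $c_j$ each reduced by 1, and with $\theta$ unchanged. Under the distribution just sampled, $W[\{j\}]Y'/Y_K$ is the probability that the last type contains $j$ and the other types are sufficient for the reduced counts. By symmetry this probability is at least $1/K$, so it can be estimated efficiently. The same reasoning applies when some counts are zero. After $c$ reductions we reach $W[\{1,\ldots,J\}]^{K-c}$. Together with C.1, this estimates every $Y_K$ within relative error $\epsilon/4$, with total failure probability at most $0.01$, at a cost polynomial in $n$ and $1/\epsilon$.

\sub{C.3 Bias, variance and cost}

Direct Monte Carlo estimates $EN$ and $\Lambda=n\lambda$ within $1/2$ at polynomial cost, with failure probability at most $0.01$. We can therefore choose $\widehat\Lambda\in[\Lambda-1,\Lambda]$ and an integer $d_0$ with
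\[
2\log\epsilon/\log\kappa\leq d_0=O(1+\log\epsilon/\log\kappa).
\]
Set $\theta_K=(K-\widehat\Lambda)^+/n$.

Let $p_K$ be the probability that there is a certifying plan with $d\leq d_0$ and that the first such plan has length $K$. Then
\[
Y_Ke^{\theta_Kn}E\xi=p_K. \tag{C.2}
\]
To see this, fix a plan. The factors of $b$ and the exponentials in (3.1) cancel against those in $e^{\theta n}\xi$. The restriction to sufficient lists can be dropped, since it is implied by certification. Summing over the discarded letters of the pieces leaves independent stationary contents for the $I_i$, and $R$ converts their distribution to that of the chain. Summing over plans gives (C.2).

By Lemma 1 and (B.6) with $x=\kappa^{-1/2}$, the bias satisfies
\[
0\leq p-\sum_Kp_K\leq O(\kappa^{(d_0+1)/2})G\leq\epsilon p/4. \tag{C.3}
\]

Since $R\leq b^d(1+1/n)^K$, we have $0\leq\xi\leq e$. We claim that
\[
\sum_{K=c}^nY_Ke^{\theta_Kn}=O(\sqrt n)\,p. \tag{C.4}
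\]
Put $y=n(\lambda+\theta_K)$. Using (B.2), and summing the geometric series from (B.4), we get $W[S]\leq\nu[S]\{O(h^2)+e^{O(\eta)}n/y\}$. By Lemma 2,
\[
Y_Ke^{\theta_Kn}\leq H_K(n/y)^Ke^{y-\Lambda+O(\eta K)}\{1+O(h^2y/n)\}^K.
\]
If $K>\widehat\Lambda$, then $K\leq y\leq K+1$. By Stirling's formula the bound is $O(\sqrt K)w_K\phi_K$, with $x=1$ and $C_1$ large, and (B.9) applies. If $K\leq\widehat\Lambda$, then $K\leq y=\Lambda\leq4M$ and the bound is $O(H_K/\lambda^K)$. The ratio $H_K/\lambda^K$ is the probability that $K$ independent types with distribution $\nu/\lambda$ are sufficient, so it is nondecreasing in $K$. A Poisson variable with mean $\Lambda\geq K$ is at least $K$ with probability at least $1/2$, and so $H_K/\lambda^K\leq2G$. There are at most $4M\leq4\sqrt n$ such $K$. This proves (C.4).

By Hoeffding's inequality, $O(n\epsilon^{-2}\log n)$ runs for each $K$ make the total error due to the averages $\overline\xi_K$ at most $\epsilon p/4$, with probability at least $0.99$. With (C.2), (C.3) and the accuracy of $\widehat Y_K$, this gives the required accuracy of (3.3).

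It remains to carry out step 3 of Algorithm III. A certifying plan is determined by $\bs$ and the set of starting points $a_i$ of its early indices, because (i) determines $z_i$ from $a_i$ and (ii) determines $K$. There are at most $(n+1)^{d_0}$ such sets, and each is checked by a scan and a matching. Since $\kappa\geq1/n$, we have $1/\epsilon\leq n^{\log\epsilon/\log\kappa}$, and (2.4) follows.

Finally, if $n\geq(Mm)^{2+\delta}$, then $\kappa\leq n^{-\delta/(4+2\delta)}\leq\kappa_0$ once $n$ exceeds a constant depending on $\delta$ and the chain. Then (2.4) is polynomial in $n$ and $1/\epsilon$. For smaller $n$ we enumerate all sequences. $\Box$

\head{APPENDIX D: PROOF OF THEOREM 3}

Notation introduced in this appendix is local to it. We use the gap theorem of Petrank (1994) for bounded three-dimensional matching. There are constants $B$ and $\gamma>0$ with the following property. Given disjoint sets $U_0,U_1,U_2$ of size $q$ and at most $Bq$ triples in $U_0\times U_1\times U_2$, it is NP-hard to distinguish instances with $q$ disjoint triples from instances with at most $(1-\gamma)q$ disjoint triples.

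Fix an integer $k$ with $k^\gamma\geq2e^{8eB}$. Constants below may depend on $k$ and $\delta$, and limits are taken as $q\to\infty$.

\sub{D.1 The module}

Consider nonnegative integer vectors $x$ with a coordinate for each $i\in U=U_0\cup U_1\cup U_2$ and one further coordinate $*$. Put
\[
\|x\|=x_*+\sum_{j=0}^2k^j\sum_{i\in U_j}x_i.
\]
For a triple $\Theta$, let $B_\Theta$ be the set of vectors supported on $\Theta$ with entries less than $k$. On $B_\Theta$, $\|x\|$ takes each of the values $0,\ldots,k^3-1$ once. Let $\cJ$ consist of the vectors in all the sets $B_\Theta$ and the vectors $j\be_*$, $0\leq j<k^3$. There is one motif $\cV_x$ for each $x\in\cJ$, so that $J=O(q)$. Call $x\in\cJ$ composite if it is neither zero nor a unit vector.

A {\it token} is the base {\tt a} followed by $\ell-1$ bases from $\{{\tt c},{\tt g}\}$, with $\ell$ chosen below. Distinct occurrences of tokens cannot overlap. Every word of $\cV_x$ will consist of $1+\|x\|$ tokens. A {\it strand} is a string of tokens together with a list of cuts. The cut $(x,x')$ splits the strand into a prefix of $1+\|x\|$ tokens, which is put in $\cV_x$, and a suffix of $1+\|x'\|$ tokens, which is put in $\cV_{x'}$. We make the following strands, never using a token twice.
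\begin{enumerate}
\item For each triple $\Theta$, one strand of $k^3+1$ tokens, with the cuts $(x,(k^3-1-\|x\|)\be_*)$ for $x\in B_\Theta$.
\item For each composite $x$, fix $i$ with $x_i>0$ and make $2Jk^2$ exchange strands of $2+\|x\|$ tokens. Each has the two cuts $(0,x)$ and $(\be_i,x-\be_i)$.
\end{enumerate}
There are $O(q^2)$ cuts. Add words made of new tokens until all motifs have the same size $D=O(q^2)$. In all, $O(q^3)$ tokens are used.

Fix an integer $a\geq20+6/\delta$, and put
\[
\rho=q^a,\qquad L=D\rho,\qquad n_0=k^2\rho^2,\qquad\ell=\lceil3\log_2n_0\rceil.
\]
Require $L$ sites for every motif. Then $c=JL=O(q^{a+3})$, and the sites contain $n_1=L\sum_x(1+\|x\|)$ tokens. Let $n=n_0-c+\ell n_1$, so that $n\sim n_0$. The expected number of occurrences of our tokens in $\bs$ is $O(nq^34^{-\ell})=o(1)$. For large $q$ we thus have $EN\leq1$, $m=O(\log n)$ and $n\geq(Mm)^{2-\delta}$. The construction takes polynomial time.

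\sub{D.2 Counting placements}

A {\it placement} chooses a word for each of $c$ labelled sites, $L$ for each motif, and orders these sites together with $n_0-c$ blank letters. There are $D^cn_0!/(n_0-c)!$ placements. The {\it configuration} of a placement is its set of token occurrences, with their positions. The module occurs exactly when $\bs$ contains a configuration. A given configuration is contained in $\bs$ with probability $4^{-\ell n_1}$. Conditionally on this, $\bs$ has no other occurrence of our tokens with probability $1-o(1)$. Hence $p$ is asymptotic to $4^{-\ell n_1}$ times the number of configurations.

For each cut, count the sites that carry its prefix and are immediately followed by a site carrying its suffix. Let $X$ be the vector of these counts. Each such pair of sites spells a whole strand. Since no token was used twice, a configuration splits uniquely into whole strands and single words, and the only freedom in recovering the sites is the choice of a cut in each whole strand.

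Let $1/\varphi(X)$ be the number of ways to choose these cuts without changing the number of words from any motif. A configuration then arises from $(L!)^J/\varphi(X)$ placements, and so
\[
p\sim4^{-\ell n_1}\frac{D^cn_0!}{(n_0-c)!(L!)^J}\,E\varphi(X), \tag{D.1}
\]
where the placement is uniformly distributed. Note that $0<\varphi\leq1=\varphi(0)$, and that $\varphi$ is nonincreasing in each coordinate.

\medskip
{\bf Lemma 6}. {\it Let $X^*$ have independent Poisson coordinates with mean $k^{-2}$. Then $E\varphi(X)\sim E\varphi(X^*)$.}

\medskip
{\it Proof}. The number of sites carrying a given word is binomial with mean $\rho$. Given the words, label the blanks and treat the end of the sequence as one more object. Reveal in turn the object that follows each site carrying a prefix. At step $i$ it is uniform on $n_0-i+1$ possibilities, which include all suffix sites not yet revealed. The number of suffix sites revealed is dominated by a binomial variable with $c$ trials and success probability $2c/n_0$, whose mean is $O(q^6)$.

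By Chernoff bounds, outside an event of probability at most $\exp(-\rho^{1/4})$, every word is carried by $\rho\pm\rho^{2/3}$ sites and at most $\rho^{2/3}$ suffix sites are revealed. Put $\zeta=\rho^{-1/3}$. As long as these bounds hold, each prefix is followed by its own suffix with conditional probability $(\rho/n_0)\{1+O(\zeta)\}$. Deciding these events by independent uniform variables gives $X^-\leq X\leq X^+$ outside the exceptional event. Each of $X^-$ and $X^+$ has independent binomial coordinates with means $k^{-2}+O(\zeta)$ and success probabilities $O(1/\rho)$.

A coordinate of $X^+$ is dominated by the sum of independent Poisson variables with means $k^{-2}$ and $O(\zeta)$. The second terms all vanish with probability $e^{-O(q^2\zeta)}$. Thus $E\varphi(X^+)\geq e^{-O(q^2\zeta)}E\varphi(X^*)$.

Let a coordinate of $X^-$ have $A$ trials and success probability $\beta$. Decreasing $\beta$ by a factor $1-O(\zeta)$, we may assume that $A\beta e^\beta\leq k^{-2}$. The probability of the value $j$ is at most $e^{-A\beta}(A\beta e^\beta)^j/j!$, which is at most $e^{O(\zeta)}$ times the corresponding probability for $X^*$. Thus $E\varphi(X^-)\leq e^{O(q^2\zeta)}E\varphi(X^*)$.

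Finally, $q^2\zeta\to0$, and $E\varphi(X^*)\geq P\{X^*=0\}=e^{-O(q^2)}$ is much larger than $\exp(-\rho^{1/4})$. $\Box$

\sub{D.3 The gap}

Given a collection of whole strands, each choice of cuts gives a vector that records the number of words from each motif. Let $F$ be the number of distinct vectors. Under $X^*$, given the number of copies of each strand, the cuts are independent and uniform. The conditional mean of $\varphi$ is therefore $F$ divided by the total number of choices. This divisor cancels against the Poisson probabilities, and
\[
E\varphi(X^*)=\exp\{-k^{-2}(\mbox{number of cuts}-\mbox{number of strands})\}\,EF, \tag{D.2}
\]
where in $EF$ every strand has an independent Poisson number of copies with mean $k^{-2}$.

Let $y_\Theta$ be the number of copies of the strand for $\Theta$, let $y=\sum_\Theta y_\Theta$, and let $d_i=\sum_{\Theta\ni i}y_\Theta$. Let $v_x$ be the total number of copies of the exchange strands for $x$, so that $Ev_x=2J$.

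Write $[x]$ for the count vector of one word from $\cV_x$. For composite $x$, with $i$ as in D.1, let $f_x=[0]+[x]-[\be_i]-[x-\be_i]$. By induction,
\[
[x]=[0]+\sum_ix_i([\be_i]-[0])+\mbox{a sum of distinct vectors }f_{x'}.
\]
The vectors $[0]$, $[\be_i]-[0]$ for $\be_i\in\cJ$, and $f_x$ therefore form a basis. In this basis, the triple strands contribute between 0 and $2y$ to each $f_x$ coordinate. For $i\in U$, they can contribute any integer from 0 to $(k-1)d_i$ to the coordinate of $[\be_i]-[0]$. These choices can be made independently, and they determine the coordinates of $[0]$ and $[\be_*]-[0]$. So the coordinates other than the $f_x$ take exactly
\[
Q=\prod_{i\in U}\{1+(k-1)d_i\}
\]
values. The exchange strands add a fixed vector and an arbitrary combination $\sum_xj_xf_x$ with integers $0\leq j_x\leq v_x$. Hence
\[
Q\prod_x(v_x+1)\leq F\leq Q\prod_x(v_x+1+2y).
\]
Let $J'\leq J$ be the number of composite vectors. Averaging over the $v_x$ puts the conditional mean of $F$ between $(2J+1)^{J'}Q$ and $(2J+1)^{J'}e^yQ$. By (D.1), (D.2) and Lemma 6, there is an explicit number $C_q$, computable within a factor $1+o(1)$ in polynomial time, such that
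\[
\{1-o(1)\}\sum_{(y_\Theta)}\frac{Qk^{-2y}}{\prod_\Theta y_\Theta!}\leq\frac p{C_q}\leq\{1+o(1)\}\sum_{(y_\Theta)}\frac{e^yQk^{-2y}}{\prod_\Theta y_\Theta!}. \tag{D.3}
\]

If there are $q$ disjoint triples, they contribute $k^{3q}k^{-2q}=k^q$ to the sum on the left.

Suppose instead that there are at most $(1-\gamma)q$ disjoint triples. In any list of $y$ triples, those that cover three new elements are disjoint, and each of the others covers at most two. The list thus covers at most $2y+(1-\gamma)q$ elements. Since $1+(k-1)d_i\leq k2^{d_i}$ and $\sum_id_i=3y$, we have $Q\leq8^yk^{2y+(1-\gamma)q}$. The sum on the right of (D.3) is then at most
\[
k^{(1-\gamma)q}e^{8eBq}\leq2^{-q}k^q.
\]
For large $q$, an approximation of $p$ within a factor of two separates the two cases. $\Box$

\head{REFERENCES}

\rf Anari, N., Liu, K., Oveis Gharan, S., Vinzant, C. and Vuong, T.D. 2021. Log-concave polynomials IV: Approximate exchange, tight mixing times, and near-optimal sampling of forests. {\it Proc. 53rd ACM Symp. Theory Comput.} arXiv:2004.07220.

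\rf Arenas, M., Croquevielle, L.A., Jayaram, R. and Riveros, C. 2021. \#NFA admits an FPRAS: Efficient enumeration, counting, and uniform generation for logspace classes. {\it J. ACM}, 68(6).

\rf Arratia, R., Goldstein, L. and Gordon, L. 1989. Two moments suffice for Poisson approximations: The Chen--Stein method. {\it Ann. Probab.}, 17, 9--25.

\rf Bailey, T.L. and Noble, W.S. 2003. Searching for statistically significant regulatory modules. {\it Bioinformatics}, 19, Suppl. 2, ii16--ii25.

\rf Boeva, V., Cl\'ement, J., R\'egnier, M., Roytberg, M.A. and Makeev, V.J. 2007. Exact p-value calculation for heterotypic clusters of regulatory motifs and its application in computational annotation of cis-regulatory modules. {\it Algorithms Mol. Biol.}, 2, 13.

\rf Chan, H.P., Zhang, N.R. and Chen, L.H.Y. 2008. Importance sampling of word patterns in DNA and protein sequences. arXiv:0811.4447.

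\rf Jerrum, M.R., Valiant, L.G. and Vazirani, V.V. 1986. Random generation of combinatorial structures from a uniform distribution. {\it Theoret. Comput. Sci.}, 43, 169--188.

\rf Karp, R.M., Luby, M. and Madras, N. 1989. Monte-Carlo approximation algorithms for enumeration problems. {\it J. Algorithms}, 10, 429--448.

\rf Petrank, E. 1994. The hardness of approximation: Gap location. {\it Comput. Complexity}, 4, 133--157.

\rf Postnikov, A. 2009. Permutohedra, associahedra, and beyond. {\it Int. Math. Res. Not.}, 2009, 1026--1106.

\rf Reinert, G. and Schbath, S. 1998. Compound Poisson and Poisson process approximations for occurrences of multiple words in Markov chains. {\it J. Comput. Biol.}, 5, 223--253.

\rf Stanley, R.P. and Pitman, J. 2002. A polytope related to empirical distributions, plane trees, parking functions, and the associahedron. {\it Discrete Comput. Geom.}, 27, 603--634.

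\end{document}
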